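# How Many Constrained Markov Decision Processes Can Share an Optimal Policy?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite discounted Markov decision processes with constraints, when the transition kernel is fixed but unknown to the controller. Let Θ be a compact set of kernels, equal to the closure of its interior, on which the average-cost linear program has unique nondegenerate solutions with a common support. For almost every vector of constraint levels, we determine the asymptotic size of the largest $M$ such that any $M$ kernels in Θ share an *exactly* optimal, history-dependent policy. As the discount factor $\beta$ tends to one,
$$M=\exp\frac{\pi r/\sqrt8+o(1)}{\sqrt{1-\beta}} .$$
Here $r>0$ is a Fisher-information distance from Θ to the kernels under which the optimal actions cannot attain the constraint levels. The same formula gives the number of digits to which one policy can be optimal on all of Θ. At a single such kernel with positive entries, it gives the order to which the sensitivity of an optimal policy can be made to vanish.

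**Index Terms**

Constrained MDP, Discounted Cost, Robustness, Adaptive Control, Fisher Information, Analytic Continuation.

## I. Introduction

An optimal policy for a constrained Markov decision process usually randomizes, and its probabilities are tuned to the model. A transmitter with a power budget, for example, mixes two power levels in a proportion that depends on the traffic. If the traffic changes slightly, the same mixture either exceeds the budget or wastes part of it.

Zadorojniy and Shwartz [1] therefore set aside the usual meaning of robustness, that the *same* policy keeps meeting the requirements. They asked instead whether a small adjustment of the policy suffices. Their key result [1, Theorem 8] is that a stationary policy which uses only the actions of an optimal policy is optimal for the constraint values that it produces.

We use this observation to return to the usual meaning. Once the right actions are known, optimality amounts to meeting the constraints with equality. A policy with memory can try to do this under many kernels at once, because the transitions it observes depend on the kernel. We determine how far this can go, for nondegenerate problems with a common optimal support, almost every constraint level, and $\beta\to1$. Three measures of robustness have the same exponential growth rate, and Theorem 5 identifies that rate exactly.

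Earlier work treats related questions. Sensitivity to the transitions is studied in [3]. For average cost, steering and adaptive policies are optimal without knowledge of the kernel [4], [5], but there the cost of learning disappears in the limit. Under discounting it does not. Robust formulations [6], [7] optimize against the worst kernel, and memory is known to help in them [8]. Here the policy must instead match the optimum of each kernel. With a simulator, accuracy $\eta$ can be reached from $\tilde O(\eta^{-2})$ samples [9], or from an instance-dependent $\tilde O(\eta^{-1})$ samples by identifying an optimal basis [10]. Our policies know the optimal support, but see only the trajectory that they control.

Several ideas in the proofs come from elsewhere. The link between analyticity and exponentially fast simulation from unknown coins is due to Nacu and Peres [11]. Our impossibility bound uses the loss of accuracy of analytic continuation along a channel, quantified by Trefethen [12]. The construction uses Hörmander's $L^2$ estimate [13] with logarithmic poles in the weight, a device of Bombieri [14]. It also uses the enumeration of Euler tours [15], and bias reduction by Taylor expansion and sample splitting, as in [16].

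Section II defines the problem. Section III reduces it to meeting the constraints and introduces the distance. Section IV states and proves the main theorem, and Section V concludes.

*Notation:* We write $\delta=1-\beta$. Policies are denoted by $\mu$ or $\nu$, and $\pi$ is the number. The letter $\kappa$ denotes a positive constant that may change from line to line. Neither $\kappa$ nor the constants in $O(\cdot)$ depend on $\delta$, unless $\beta$ is said to be fixed. Estimates are asserted for all sufficiently small $\delta$.

## II. The Constrained Problem

### A. The Model

The state space $X$ is finite, with $|X|\ge2$, and each state has a finite nonempty set of actions. We write $a=(x,u)$ for a state-action pair. A *kernel* $P$ assigns to each pair a probability vector $P_a=(P_{ay})_{y\in X}$. It is *positive* if all its entries are. Interiors of sets of kernels are taken in the affine space of arrays with unit row sums.

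The immediate costs are $c(a)\in\mathbb R$ and $d(a)\in\mathbb R^K$, with $K\ge1$. The initial distribution $\sigma$ is fixed. A policy may use the observed history and private randomization, but it is not told $P$. Define
$$f(\mu,P;a)=\delta\sum_{t\ge0}\beta^t\,\mathbb P^{\mu}_P\big((X_t,U_t)=a\big),$$
$$C(\mu,P)=\sum_a f(\mu,P;a)c(a),\qquad D(\mu,P)=\sum_a f(\mu,P;a)d(a).$$

### B. The Problem and Its Robustness

Given $V\in\mathbb R^K$, consider

COP: minimize $C(\mu,P)$ subject to $D(\mu,P)=V$.

Inequality constraints are treated in Section IV-D. When COP is feasible, let $C^*(P)$ be its value and define the *loss*
$$\ell(\mu,P)=\max\Big\{C(\mu,P)-C^*(P),\ \max_k|D_k(\mu,P)-V_k|\Big\}.$$
The loss is zero exactly when $\mu$ is feasible and optimal under $P$. For fixed $\beta$, a set of kernels Θ and a kernel $P^0$, we measure robustness in three ways.

- $M_\beta(\Theta)$ is the supremum of the integers $M$ such that any $M$ kernels in Θ have a common optimal policy.
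- $N_\beta(P^0)$ is the supremum of the integers $N$ such that some policy has $\ell(\mu,P)=O(|P-P^0|^N)$ as $P\to P^0$.
- $R_\beta(\Theta)=\inf_\mu\sup_{P\in\Theta}\ell(\mu,P)$.

*Remark 1:* Memory matters. Suppose that in each slot after the first, a packet is present with probability $p$, independently of the past. It must be sent with power 1 or 2. A stationary policy that uses power 2 with probability $q$ spends $(1+q)(\delta\sigma(\text{packet})+\beta p)$. It cannot meet a positive budget exactly for even two values of $p$.

## III. Linear Programming and the Fisher Distance

### A. Regular kernels

Fix a state $y_0$. By [2, Theorems 3.2 and 3.3], the occupation measures $f(\mu,P;\cdot)$ are exactly the vectors $\rho\ge0$ satisfying
$$\sum_a\rho(a)=1,\qquad \sum_u\rho(y,u)-\beta\sum_a\rho(a)P_{ay}=\delta\sigma(y)\quad(y\ne y_0).\tag{1}$$
Thus COP is a linear program with $|X|+K$ equations. At $\beta=1$ it is the average-cost program.

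*Definition 2:* A kernel is *regular with support $A$* if the program at $\beta=1$ has a unique optimal solution, whose support $A$ has $|X|+K$ elements.

This is the usual nondegeneracy condition, and it persists under small changes of $P$. For a positive kernel it holds for almost every $(c,V)$ for which the program is feasible. Indeed, uniqueness holds for almost every $c$. A solution with smaller support lies on a face of (1) of dimension less than $K$, which confines $V$ to a null set.

An *$A$-policy* is a policy that uses only pairs in $A$. Part (i) of the next lemma is a quantitative form of [1, Theorem 8].

*Lemma 3:* Let Θ be a compact set of regular kernels with support $A$.

(i) Every $A$-policy satisfies $\ell(\mu,P)\le\kappa|D(\mu,P)-V|$ on Θ.

(ii) For every policy $\mu$ there is an $A$-policy $\mu'$ with $|D(\mu',P)-V|\le\kappa\,\ell(\mu,P)/\delta$ on Θ.

*Proof:* At $\beta=1$ the columns in $A$ form a basis, the basic solution is positive, and by uniqueness the other reduced costs are positive. By continuity and compactness this persists, uniformly on Θ, for small $\delta$. Hence every policy satisfies
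$$C(\mu,P)-C^*(P)=\sum_{a\notin A}\bar c(a)f(\mu,P;a)+\lambda\cdot\big(V-D(\mu,P)\big),\tag{2}$$
with $\bar c(a)\ge1/\kappa$ and $|\lambda|\le\kappa$. This gives (i), and also $\sum_{a\notin A}f(\mu,P;a)\le\kappa\ell(\mu,P)$.

Let $\mu'$ follow $\mu$ until the first time $\tau$ at which $\mu$ selects a pair outside $A$, and use pairs in $A$ from then on. (We check below that $A$ meets every state.) Then $|D(\mu',P)-D(\mu,P)|\le\kappa E\beta^\tau$, while $\delta E\beta^\tau\le\sum_{a\notin A}f(\mu,P;a)$. ■

### B. The Fisher distance

Only the rows in $A$ matter to an $A$-policy. We call an array of these rows an *$A$-kernel*, and use the same letter for a kernel and its restriction. Let $\mathcal C$ be the set of communicating $A$-kernels, those whose graph of possible transitions is strongly connected on $X$.

For $P\in\mathcal C$, let $Q(P)$ be the set of nonnegative solutions of (1) at $\beta=1$ that are carried by $A$. Put
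$$F(P)=\Big\{\sum_a\rho(a)d(a):\rho\in Q(P)\Big\},$$
$$G=\{P\in\mathcal C:V\in\operatorname{int}F(P)\},\qquad B=\{P\in\mathcal C:V\notin F(P)\}.$$

A regular kernel with support $A$ lies in $G$. To see this, let $Y$ be a recurrent class of the optimal invariant measure. On the columns in $A$, the balance equations sum to zero over $Y$, and also over $X\setminus Y$. The basis is nonsingular, so $Y=X$. Thus $A$ meets every state and $P\in\mathcal C$. Since the basic solution is positive, $V$ is interior to $F(P)$.

For $t\in\mathbb R^A$ define
$$\|t\|_P=\max_{\rho\in Q(P)}\Big(\sum_a\rho(a)t_a^2\Big)^{1/2}.$$
Consider a curve $P(s)$ in $\mathcal C$ whose entrywise square root is piecewise $C^1$. Its row speeds are $t_a=2|\frac{d}{ds}\sqrt{P_a}|$, so that $t_a^2=\sum_y\dot P_{ay}^2/P_{ay}$ at positive kernels. Its length is $\int\|t\|_{P(s)}ds$, and *dist* is the infimum of lengths. The squared speed is the largest Fisher information per step that a stationary $A$-policy can collect about $s$. Moving each $\sqrt{P_a}$ along a great circle gives
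$$\operatorname{dist}(P,P')\le\kappa\,|\sqrt P-\sqrt{P'}|.\tag{3}$$

An *$\varepsilon$-policy* is a stationary $A$-policy that gives each allowed action probability at least $\varepsilon$. Let $\nu$ be the uniform $A$-policy. On a compact set $S\subset\mathcal C$, the invariant measure of $\nu$ is bounded below. Mixing a fraction $O(\varepsilon)$ of it into any $\rho\in Q(P)$ gives the invariant measure of an $\varepsilon$-policy. Let $\|t\|_{P,\varepsilon}$ denote the norm with the maximum restricted to such measures. Then, for small $\varepsilon$,
$$\|t\|_{P,\varepsilon}\le\|t\|_P\le(1+\kappa_0\varepsilon)\|t\|_{P,\varepsilon}\qquad(P\in S),\tag{4}$$
where $\kappa_0$ depends only on $S$.

Invariant measures of $\varepsilon$-policies are continuous in $P$. It follows that $\|\cdot\|_P$ is a norm depending continuously on $P$, that dist induces the usual topology, and that $G$ is open in $\mathcal C$. The set $B$ is open because $Q$ has a closed graph.

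*Lemma 4:* Given $d$, the following holds for all $V$ outside a Lebesgue null set, and for all sets $A$ of $|X|+K$ pairs that meet every state. The set $B$ is nonempty. If $\Theta\subset G$ is compact and $r<\operatorname{dist}(\Theta,B)$, then $\{P:\operatorname{dist}(\Theta,P)\le r\}$ is a compact subset of $G$.

*Proof:* There are finitely many sets $A$, so fix one. For each set $O$ in a countable base of $\mathcal C$, exclude the boundary of the convex set $\bigcap_{P\in O}F(P)$. Also exclude the convex hull of any $K$ or fewer of the vectors $d(a)$. These sets are null.

If $P\notin\overline B$, then $V\in\bigcap_{P'\in O}F(P')$ for a basic neighborhood $O$ of $P$. By the first exclusion $V$ is interior to this set, so $P\in G$. It remains to show that $\operatorname{dist}(P^j,B)\to0$ whenever $P^j\in\mathcal C$ converges to an $A$-kernel $P^\circ\notin\mathcal C$. Such sequences exist, so this also gives $B\ne\emptyset$.

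Let $Y$ be a nonempty proper subset of $X$ that is closed under $P^\circ$. Let $P[P',s,t]$ be the following $A$-kernel. Its rows at states of $Y$ are those of $P^\circ$, mixed with weight $s$ with the uniform distribution on $X$. Its other rows are those of $P'$, mixed in the same way with weight $t$. Balance across $Y$ shows that each of its invariant measures has $\rho(X\setminus Y)\le|X|s/t$.

Suppose first that some $x^*\notin Y$ has at most $K$ actions in $A$. Let $P^*$ send every pair to $x^*$. Start at $P[P^\circ,\eta^2,\eta]$ and move the first argument linearly to $P^*$. The moving rows have invariant mass $O(\eta)$, and their entries move monotonically, so this curve has length $O(\sqrt\eta)$. By (3), a further length $O(\sqrt\eta)$ leads to $P[P^*,\eta,\eta^2]$.

At this last kernel, balance across $Y$ gives $\rho(Y)=O(\eta)$, so $x^*$ has mass $1-O(\eta)$. By the second exclusion the kernel lies in $B$ for small $\eta$. Using (3) again, $\limsup_j\operatorname{dist}(P^j,B)=O(\sqrt\eta)$, and $\eta$ is arbitrary.

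Otherwise, since $|A|=|X|+K$, every state of $Y$ has a single action in $A$. For a positive stochastic matrix on $Y$, the stationary mean of $d$ is analytic in the matrix. It is not identically $V$, because no $d(a)$ equals $V$. After an arbitrarily small change of $P^\circ$, we may therefore assume that its block on $Y$ is positive and has mean different from $V$. The sets $F(P[P^\circ,\eta^2,\eta])$ shrink to this mean as $\eta\to0$. Hence $B$ has points arbitrarily near the original $P^\circ$, and (3) completes the proof. ■

## IV. Robustness Analysis

*Theorem 5:* Let $V$ lie outside the null set of Lemma 4.

(i) Let Θ be a nonempty compact set of regular kernels with support $A$, equal to the closure of its interior. Then
$$\lim_{\beta\uparrow1}\sqrt{1-\beta}\,\log M_\beta(\Theta)=\lim_{\beta\uparrow1}\sqrt{1-\beta}\,\log\log\frac1{R_\beta(\Theta)}=\frac{\pi}{\sqrt8}\operatorname{dist}(\Theta,B).$$

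(ii) Let $P^0$ be positive and regular with support $A$. Then
$$\lim_{\beta\uparrow1}\sqrt{1-\beta}\,\log N_\beta(P^0)=\frac{\pi}{\sqrt8}\operatorname{dist}(P^0,B).$$

Both distances are positive and finite.

The common support is needed. A policy gives positive occupation to the same pairs under all positive kernels. Hence, for $\beta$ near 1, two positive regular kernels with different supports have no common optimal policy.

### A. The limit to robustness

*Lemma 6:* In Theorem 5, each upper limit is at most the stated value.

*Proof:* Fix a small $\varepsilon>0$, and let $r$ be the relevant distance. There is a polynomial curve $\gamma$ of positive $A$-kernels on $[0,L]$, with speed less than 1, such that $L\le r+\varepsilon$ and $\gamma(L)\in B$. It starts at an interior point of Θ in case (i), and at $P^0$ in case (ii). To obtain it, push a nearly shortest curve into the positive kernels, reparametrize it, smooth it, and approximate it in $C^1$. Keep the rows outside $A$ fixed. Put $w=(1-\varepsilon)\sqrt{2\delta}$.

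*Step 1: holomorphic extension.* For real $s$ near $[0,L]$ and small real $\theta$, the rows of $\gamma(s+i\theta)$ sum to one. Expanding the moduli gives
$$\sum_y|\gamma_{ay}(s+i\theta)|=1+\tfrac12\theta^2t_a^2+O(|\theta|^3),$$
where $t_a$ are the row speeds at $s$. The optimal average reward for the rewards $t_a^2$ is $\|t\|^2_{\gamma(s)}\le1$. The optimality equation [17, Chapter 8] therefore gives a function $b$ on $X$ with
$$t_a^2+\sum_y\gamma_{ay}(s)b(y)\le1+b(x)\qquad(a=(x,u)\in A).$$
It can be taken bounded uniformly in $s$, because the kernels are uniformly positive. With $W=1+\theta^2b/2$ we obtain
$$\sum_y|\gamma_{ay}(s+i\theta)|\,W(y)\le\big(1+\tfrac12\theta^2+\kappa|\theta|^3\big)W(x).$$

Under any $A$-policy, the probability of a history is a polynomial in the kernel. By induction, the moduli of these polynomials at $\gamma(s+i\theta)$, summed over histories of length $j$, total at most $\kappa(1+\theta^2/2+\kappa|\theta|^3)^j$. For $|\theta|\le w$ this is at most $\kappa(1+(1-\varepsilon)\delta)^j$.

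Multiply by $\delta\beta^j$ and sum. We find that $D(\mu,\gamma(z))$ is holomorphic, and bounded uniformly in $\mu$ and $\delta$, on the rectangle $-w\le\operatorname{Re}z\le L+w$, $|\operatorname{Im}z|\le w$.

As $\delta\to0$, limit points of occupation measures of $A$-policies under $\gamma(L)$ lie in $Q(\gamma(L))$. Since $\gamma(L)\in B$, each $A$-policy has a coordinate $k$ such that a fixed multiple $g$ of $D_k(\mu,\gamma(z))-V_k$ satisfies $|g|\le1$ on the rectangle and $|g(L)|\ge1/\kappa$.

*Step 2: propagation of smallness.* Suppose that $|g|\le\eta<1$ on $[-w/2,w/2]$. Put $w'=(1-\varepsilon)w$. Apply the two-constants theorem [18, Section 4.3] in the disc $|z|<w$, slit along this segment. By scale invariance, $|g(i\theta)|\le\eta^{1/\kappa}$ for $|\theta|\le w'$.

Put $\alpha=\pi/(2w')$. The maximum principle on $[0,L+w']\times[-w',w']$ gives
$$\log|g(s+i\theta)|\le\frac{\log\eta}{\kappa}\,\cos(\alpha\theta)\,\frac{\sinh\alpha(L+w'-s)}{\sinh\alpha(L+w')}.$$
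Evaluating at $L$ yields
$$\log(1/\eta)\le\kappa\,e^{\pi L/(2w')}.\tag{5}$$

*Step 3: the three measures.* In each case, pass to an $A$-policy by Lemma 3(ii), using a compact neighborhood of $P^0$ in case (ii).

A policy that is optimal at $\gamma(s)$ for $M$ distinct $s\in[0,w/10]$ gives $M$ zeros of $g$. Dividing by their Blaschke factors in $|z|<w$ shows that $\eta=(2/3)^M$ is admissible. A loss of order $N$ at $P^0$ gives a zero of order at least $N$, so $\eta=(2/3)^N$ is admissible. A loss of at most $R$ on Θ allows $\eta=\kappa R/\delta$.

By (5), each of $M_\beta$, $N_\beta$ and $\log(1/R_\beta)$ is at most $\kappa e^{\pi L/(2w')}$. Let $\delta\to0$ and then $\varepsilon\to0$. ■

### B. Approximation by transition counts

In this subsection and the next, Θ is any nonempty compact subset of $G$, and $V$ is as in Lemma 4. Fix $0<r<r_0<r_1<\operatorname{dist}(\Theta,B)$. Let $S_0$ and $S$ be the closed neighborhoods of Θ with radii $r_0$ and $r_1$. They are compact subsets of $G$, and may contain kernels with zero entries.

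*Lemma 7:* There is a real polynomial $\psi$ such that $\psi\ge r$ on Θ, $\psi<0$ on $\{P\in S:\operatorname{dist}(\Theta,P)\ge r_0\}$, and
$$\sum_a\varsigma_a(P)t_a\le\|t\|_P\qquad(P\in S,\ t\ge0).\tag{6}$$
Here $\varsigma_a(P)$ is the standard deviation of $y\mapsto\partial\psi/\partial P_{ay}$ under $P_a$.

*Proof:* Write $P_{ay}=\xi_{ay}^2$, with $\xi$ in a product of unit spheres. Give a tangent vector $v$ the norm $\|(2|v_a|)_a\|_P$. As a function of $\xi$, the quantity $(r+r_0)/2-\operatorname{dist}(\Theta,P)$ is 1-Lipschitz for this continuous norm.

Smooth this function, approximate it in $C^1$ by a polynomial, and average over all sign changes of the coordinates. The result is a polynomial in $P$. After division by a number slightly above 1, it has the required values, and its differential has norm at most 1 over $S$.

Let $\bar\psi_{ay}$ be $\partial\psi/\partial P_{ay}$ minus its mean under $P_a$. Testing the differential on $v_{ay}=t_a\xi_{ay}\bar\psi_{ay}/(2\varsigma_a)$, with $v_a=0$ if $\varsigma_a=0$, gives (6). ■

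Fix a small $\varepsilon>0$. Constants other than $\kappa_0$ may depend on it. Now put
$$w=(1+\kappa_0\varepsilon)(1+3\varepsilon)\sqrt{2\delta},\qquad m=\lfloor e^{\pi r/(2w)}\rfloor,\qquad Z(P)=e^{\pi\psi(P)/(2w)}.$$
Given $P^1,\dots,P^m\in\Theta$, not necessarily distinct, define
$$\chi(P)=e^{-Z(P)}\prod_{j=1}^m\frac{Z(P^j)-Z(P)}{Z(P^j)+Z(P)}.\tag{7}$$
All estimates below are uniform in the choice of these points. Since $Z(P^j)\ge m\ge2$, we have for complex $P$
$$|\chi|\le1\ \text{ if }|\operatorname{Im}\psi|<w,\qquad|\chi|\ge\frac1{9e}\ \text{ if }\operatorname{Re}\psi\le0.\tag{8}$$
Our aim is a policy with $|D-V|\le|\chi|$ on $S_0$.

For an array $\zeta\in\mathbb C^{A\times X}$ put $l_a(\zeta)=\log\sum_y|\zeta_{ay}|$. Let Ω be the set of arrays with $l_a<1$ for all $a$ and
$$\sum_u\mu(u|x)\,l_{(x,u)}(\zeta)<(1+2\varepsilon)\delta\quad\text{for all }x\text{ and all }\varepsilon\text{-policies }\mu.\tag{9}$$
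Only the extreme $\varepsilon$-policies matter, and each $l_a$ is plurisubharmonic. So Ω is bounded and pseudoconvex. It is also a complete Reinhardt domain, so each holomorphic function $H$ on it is the sum of its Taylor series $\sum_nH_n\zeta^n$.

A walk is a sequence of consecutive transitions $(x,u,y)$. A *tour* is the count vector $n\in\mathbb Z_+^{A\times X}$ of a closed walk that visits every state, and $|n|$ is its length. Let $\mathcal N_\delta$ be the set of complex arrays with unit row sums at Euclidean distance less than $\delta^{1/3}$ from $S$. Put $q=|A||X|$.

We use the following consequence of [13, Theorem 4.4.2].

*Theorem 8 (Hörmander):* Let $\Omega\subset\mathbb C^q$ be bounded and pseudoconvex, and let $\varphi$ be plurisubharmonic on Ω. Let $\alpha$ be a $\bar\partial$-closed $(0,1)$-form with $\int|\alpha|^2e^{-\varphi}<\infty$. Then $\bar\partial v=\alpha$ has a solution with $\int|v|^2e^{-\varphi}\le\kappa\int|\alpha|^2e^{-\varphi}$, where $\kappa$ depends only on a bound for $|\zeta|$ on Ω.

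*Lemma 9:* Let $h$ be holomorphic on $\mathcal N_\delta$, with $|h|\le1$. There is a holomorphic function $H$ on Ω, whose Taylor series contains only tours, such that
$$\|H\|_{L^2(\Omega)}\le\delta^{-\kappa},\qquad|H(P)-h(P)|\le\delta^{-\kappa}|\chi(P)|\quad(P\in S_0).$$
The constant $\kappa$ does not depend on $h$.

*Proof: Step 1: normalizing an array.* For $g:X\to\mathbb C\setminus\{0\}$ put $\zeta^g_{(x,u)y}=\zeta_{(x,u)y}\,g(y)/g(x)$. Call this map a *rotation* if $|g|\equiv1$. Rotations preserve Ω. They fix the monomial $\zeta^n$ exactly when $n$ is balanced, that is, when it enters and leaves each state equally often.

Let Σ be the compact set of rotations of points of $S_0$. Let $\mathcal U$ be a small rotation-invariant neighborhood of Σ, independent of $\delta$. Write $\zeta_\nu$ for the $X\times X$ matrix obtained by averaging rows according to $\nu$. On Σ it is diagonally similar to an irreducible stochastic matrix. So on $\mathcal U$ it has a single, simple eigenvalue near 1, whose right eigenvector $g$ has no zero entry.

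Denote the row sums of $\zeta^g$ by $1+s_a(\zeta)$. Let $\vartheta(\zeta)$ be $\zeta^g$ with each row divided by its sum. The maps $s$ and $\vartheta$ are holomorphic and rotation invariant. For $P\in S_0$ we have $s(P)=0$ and $\vartheta(P)=P$.

For a complex array $P$ write $P^\flat_{ay}=|P_{ay}|/\|P_a\|_1$. Shrink $\mathcal U$ so that $|s|\le1$ and $\vartheta(\zeta)^\flat\in S$ on it. Fix invariant open sets $\Sigma\subset\mathcal U_0\Subset\mathcal U_1\Subset\mathcal U$, and put
$$\mathcal V=\{\zeta\in\mathcal U\cap\Omega:|s(\zeta)|<\delta^2\}.$$

*Step 2: estimates on $\mathcal V$.* We claim that
$$\vartheta(\mathcal V)\subset\mathcal N_\delta,\qquad|\chi\circ\vartheta|\le1\text{ on }\mathcal V,\qquad|\chi\circ\vartheta|\ge\tfrac1{9e}\text{ on }\mathcal V\setminus\mathcal U_0.\tag{10}$$
Let $\zeta\in\mathcal V$, $P=\vartheta(\zeta)$ and $b=-\log|g|$. For $a=(x,u)$,
$$|\zeta_{ay}|=|1+s_a|\,\|P_a\|_1\,P^\flat_{ay}\,e^{b(y)-b(x)}.$$
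Jensen's inequality and (9) give, for every $\varepsilon$-policy $\mu$,
$$\sum_u\mu(u|x)\log\|P_{(x,u)}\|_1+(P^\flat_\mu b)(x)-b(x)\le(1+3\varepsilon)\delta.\tag{11}$$
Averaging over the stationary distribution of $P^\flat_\mu$ removes the terms in $b$. Since $\|P_a\|_1\ge1$, the choice $\mu=\nu$ gives $\|P_a\|_1=1+O(\delta)$. With $t_a=\sqrt{2(\|P_a\|_1-1)}$, the general choice then gives $\|t\|_{P^\flat,\varepsilon}\le(1+2\varepsilon)\sqrt{2\delta}$.

The rows of $P$ sum to one, so
$$\sum_{y:P_{ay}\ne0}\frac{\big|P_{ay}-|P_{ay}|\big|^2}{|P_{ay}|}=t_a^2.$$
In particular $|P-P^\flat|=O(\sqrt\delta)$, which proves the first claim.

Expand $\psi$ about $P^\flat$, with $\bar\psi$ as in Lemma 7. The linear term equals $\sum_{a,y}\bar\psi_{ay}(P_{ay}-|P_{ay}|)$. By Cauchy–Schwarz, (6) and (4),
$$|\psi(P)-\psi(P^\flat)|\le\sum_a\varsigma_a(P^\flat)t_a+O(\delta)<w.$$
With (8), this proves the second claim.

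By (11), the vector $P_\nu^\flat b-b$ is bounded above by $O(\delta)$. Its stationary mean is zero, so it is $O(\delta)$ in norm. By irreducibility and compactness of $S$, the oscillation of $b$ is $O(\delta)$. Thus $\zeta$ is within $O(\sqrt\delta)$ of a rotation of $P^\flat$. If $\zeta\notin\mathcal U_0$, it follows that $P^\flat\notin S_0$. Then $\psi(P^\flat)\le-1/\kappa$, so $\operatorname{Re}\psi(P)<0$. This proves the third claim.

*Step 3: a weight.* On $\mathcal U\cap\Omega$ define
$$\phi=\max\{\log|s|,\ \log(\delta^3|\chi\circ\vartheta|)\}\ \text{ on }\mathcal V,\qquad\phi=\log|s|\ \text{ elsewhere}.$$
By (10), $\phi=\log|s|$ wherever $|s|>\delta^3$, so $\phi$ is plurisubharmonic. Put $\Lambda=\log(1/\delta)$. Then $\phi\le0$ everywhere, and $\phi\ge-4\Lambda$ outside $\mathcal U_0$.

Fix smooth invariant cutoffs with values in $[0,1]$. Let $\tau_1$ equal 1 on $\mathcal U_0$ and be supported in $\mathcal U_1$. Let $\tau_2$ equal 1 on $\mathcal U_1$ and be supported in $\mathcal U$. On Ω define
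$$\Phi=\kappa\Lambda|\zeta|^2+\begin{cases}\phi&\text{on }\mathcal U_1,\\ \max\{\phi+5\Lambda(\tau_2-1),\,-4\Lambda\}&\text{on }\mathcal U\setminus\overline{\mathcal U_0},\\ -4\Lambda&\text{off }\operatorname{supp}\tau_2.\end{cases}$$
The three formulas agree on overlaps. Choose $\kappa$ so that $\kappa|\zeta|^2+5\tau_2$ is plurisubharmonic. Then Φ is plurisubharmonic, invariant, and bounded above by $O(\Lambda)$.

*Step 4: the $\bar\partial$ equation.* Let $\tau$ be a smooth cutoff equal to 1 on $[0,1/2]$ and to 0 on $[3/4,\infty)$. Put
$$\tilde h=\tau_1\cdot\tau(|s|/\delta^2)\cdot(h\circ\vartheta)$$
on $\mathcal V$, and $\tilde h=0$ elsewhere. This function is smooth on Ω, and $|\bar\partial\tilde h|\le\kappa\delta^{-2}$. Wherever $\bar\partial\tilde h\ne0$, either $|s|\ge\delta^2/2$ or $\zeta\notin\mathcal U_0$, so $\Phi\ge-4\Lambda$. Theorem 8 gives $v$ with $\bar\partial v=\bar\partial\tilde h$ and
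$$\int_\Omega|v|^2e^{-2(q+1)\Phi}\le\delta^{-\kappa}.\tag{12}$$
Averaging over rotations, we may take $v$ invariant. Then $H=\tilde h-v$ is holomorphic, contains only balanced monomials, and has $L^2$ norm at most $\delta^{-\kappa}$.

Let $P\in S_0$, and take $\eta\in(0,1]$ with $\eta\ge|\chi(P)|$. A ball of radius $\delta^2/\kappa$ about $P$ lies in $\mathcal V$, and on it $\tilde h=h\circ\vartheta$. So $v$ is holomorphic there. On the smaller ball of radius $\varrho=\delta^3\eta$, Cauchy's estimate gives $|\chi\circ\vartheta|\le2\eta$. Also $|s|\le\kappa\varrho$ there, so $e^\Phi\le\delta^{-\kappa}\varrho$. The mean value inequality and (12) yield
$$|v(P)|^2\le\delta^{-\kappa}\varrho^{-2q}\varrho^{2(q+1)}\le\delta^{-\kappa}\eta^2.$$
Letting $\eta$ decrease to $|\chi(P)|$ gives the required bound on $H-h$.

*Step 5: tours.* Let $\omega$ be the sum of $\zeta^n$ over the tours with $|n|\le|X|^2$. It is positive on $\mathcal C$, so $|\omega|\ge1/\kappa$ on $\mathcal N_\delta$. Apply the preceding steps to $h/\omega$, after rescaling, and multiply the result by $\omega$. By Euler's theorem, a tour plus a nonnegative balanced integer vector is a tour. ■

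The next lemma compares Taylor coefficients with probabilities that a controller can produce.

*Lemma 10:* Fix an initial state $x_0$, and put $\varepsilon'=\varepsilon/(8|A|)$. For each tour $n$ there are an $\varepsilon'$-policy $\mu_n$ and a number $W_n>0$ with the following properties. Under $\mu_n$ and any kernel $P$, the first $|n|$ transitions have count vector $n$ with probability $W_nP^n$. Moreover, every holomorphic function $H$ on Ω satisfies
$$|H_n|\le\delta^{-\kappa}(|n|+1)^\kappa e^{-\varepsilon\delta|n|/2}\,\beta^{|n|}W_n\,\|H\|_{L^2(\Omega)}.\tag{13}$$

*Proof:* Let $n_a$ and $n_x$ be the counts of the pair $a$ and the state $x$. Put $\hat\mu(u|x)=n_{(x,u)}/n_x$ and $\hat P_{ay}=n_{ay}/n_a$, choosing any probability vector if $n_a=0$.

At a state where $\hat\mu(u|x)\ge\varepsilon/2$ for all allowed $u$, put $\mu_n=\hat\mu$ and $t_{(x,u)}=0$. At any other state choose $u_0$ with $\hat\mu(u_0|x)<\varepsilon/2$, and put
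$$\mu_n=(1-\varepsilon/8)\hat\mu+(\varepsilon/8)\nu,\qquad t_{(x,u)}=\tfrac12\big(\varepsilon-\mathbf 1[u=u_0]\big).$$
In both cases $\sum_u\mu(u|x)t_{(x,u)}\le0$ for every $\varepsilon$-policy. In the second case $\sum_u\hat\mu(u|x)t_{(x,u)}\ge\varepsilon/4$. Since $(1-\varepsilon/8)e^{\varepsilon/4}\ge1$,
$$\prod_a\big(\mu_n(u|x)e^{t_a}\big)^{n_a}\ge\prod_a\hat\mu(u|x)^{n_a}.\tag{14}$$

The number $W_n$ is $\prod_a\mu_n(u|x)^{n_a}$ times the number of walks from $x_0$ with count vector $n$. Fix a spanning tree directed towards $x_0$ in the support of $n$. List the $n_x$ exits from each state in any order, with the tree edge last when $x\ne x_0$. Following the lists produces a closed walk that exhausts them [15], and different lists give different walks.

The number of lists at $x$ is at least $1/n_x$ times the multinomial coefficient of its exit counts. A multinomial distribution whose mean is a given count vector has that vector as a mode, so it assigns it probability at least $(n_x+1)^{-q}$. With (14), this gives
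$$W_n\prod_{a,y}\big(e^{t_a}\hat P_{ay}\big)^{n_{ay}}\ge(|n|+1)^{-\kappa}.$$

The torus $|\zeta_{ay}|=e^{(1+\varepsilon)\delta+t_a}\hat P_{ay}$ lies in Ω, at distance at least $\delta/\kappa$ from the boundary. On it, $|H|\le\delta^{-\kappa}\|H\|_{L^2}$. Cauchy's coefficient estimate, together with $e^{-(1+\varepsilon)\delta}\le\beta e^{-\varepsilon\delta/2}$, gives (13). ■

### C. Construction of the policy

We construct a policy for each initial state $x_0$ separately. For a stationary policy $\mu$, let $D_\mu(x)$ be its constraint value from state $x$, and let $\bar D_\mu$ be its average value. Both are functions of $P$.

Since $S$ is a compact subset of $G$, there is a finite set $\mathcal I$ of stationary $A$-policies, each using all allowed actions, such that
$$V\in\operatorname{int}\operatorname{conv}\{\bar D_i:i\in\mathcal I\}\quad\text{throughout }S.\tag{15}$$

The policies $\nu$, $\mu_n$ and $i\in\mathcal I$ have uniformly positive action probabilities. For any one of them, let Π be the spectral projection of $P_\mu$ for the eigenvalue 1. Its range consists of the constant vectors, and
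$$(1-z)(I-zP_\mu)^{-1}=\Pi+(1-z)\big(I-z(P_\mu-\Pi)\big)^{-1}(I-\Pi),\qquad0\le z<1.\tag{16}$$
On $S$ the inverse on the right exists for all $z\in[0,1]$. By compactness, it and Π are holomorphic and uniformly bounded on a fixed neighborhood $\mathcal N$ of $S$ among complex arrays with unit row sums. In particular, $D_\mu(x)$ extends to $\mathcal N$ and equals $\bar D_\mu+O(\delta)$ there. The $j$th power of (16) is $\Pi+O((1-z)^j)$ for each fixed $j$.

*Lemma 11:* Let $V'$ be holomorphic on $\mathcal N$ and real at real points, with $V'=V+O(\delta)$. For each fixed integer $J\ge1$ there is an $A$-policy whose constraint value from $x_0$ extends holomorphically to $\mathcal N_\delta$ and equals $V'+O(\delta^J)$ there.

*Proof:* Use $\nu$ for $T=\lceil\delta^{-1/3}\rceil$ steps. Continue with $\nu$ for the sum of $2J$ independent times, each with law $(1-z)z^t$, $t\ge0$, where $z=1-\sqrt\delta$. Then switch forever to $i\in\mathcal I$, with a probability $\hat\alpha_i$ computed from the first $T$ transitions. The constraint value is
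$$D_\nu(x_0)+\sum_iE\big[\hat\alpha_i\,\Gamma_i(X_T)\big],\qquad\Gamma_i=\beta^T\big[(1-z)(I-z\beta P_\nu)^{-1}\big]^{2J}(D_i-D_\nu).$$
By (16), on $\mathcal N$ we have $\Gamma_i(x)=\Gamma_i(x_0)+O(\delta^J)$ and $\Gamma_i(x_0)=\bar D_i-\bar D_\nu+O(\sqrt\delta)$.

Consider the linear system
$$\sum_i\alpha_i=1,\qquad\sum_i\alpha_i\Gamma_i(x_0)=V'-D_\nu(x_0).\tag{17}$$
By (15), its limit as $\delta\to0$ has full row rank on $S$. By a partition of unity, the limit system has a continuous positive solution. Approximate that solution by a polynomial, and remove the residual in (17) with the right inverse $\Delta^{\mathsf T}(\Delta\Delta^{\mathsf T})^{-1}$, where Δ is the matrix of (17). This gives a solution $\alpha(P)$ that is holomorphic and uniformly bounded on a fixed neighborhood of $S$. It is real at real points, and $\operatorname{Re}\alpha_i\ge1/\kappa$.

It remains to arrange that $E\hat\alpha=\alpha(P)+O(\delta^J)$ on $\mathcal N_\delta$. For each pair, divide its first observed successors into $10J+1$ batches of size $\lceil\delta^{-1/4}\rceil$. These give empirical kernels $\hat P^0,\dots,\hat P^{10J}$. Put
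$$\tilde\alpha=\sum_{j=0}^{10J}\frac1{j!}\,\alpha^{(j)}(\hat P^0)\big[\hat P^1-\hat P^0,\dots,\hat P^j-\hat P^0\big].$$
Take $\hat\alpha=\tilde\alpha$ if all batches are complete by time $T$, and $\hat P^0$ is within $2\delta^{1/10}$ of $S$ and of every $\hat P^j$. In that case $\tilde\alpha$ is a probability vector. Otherwise take $\hat\alpha$ uniform.

To compute expectations, give each pair a stack of $T$ independent successors, to be read in order. Expectations become polynomials in $P$, and we extend them as such. For $P\in\mathcal N_\delta$, the modulus of the complex weight of a stack configuration is its probability under $P^\flat$, multiplied by $\prod_a\|P_a\|_1^T\le\kappa$.

Under $P^\flat$, each pair has probability at least $1/\kappa$ of being used in each block of $|X|$ steps. So the batches are incomplete with probability at most $\kappa e^{-T/\kappa}$. By Hoeffding's inequality, the probability that some $|\hat P^j-P|$ exceeds $\delta^{1/10}$ is at most $\kappa\exp(-\delta^{-1/20}/\kappa)$. Hence, with the $\hat P^j$ defined from the stacks,
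$$E\hat\alpha=E\big[\tilde\alpha\,\mathbf 1[\,|\hat P^0-P|\le\delta^{1/10}]\big]+O(\delta^J).$$

Now sum out $\hat P^1,\dots,\hat P^{10J}$. Their weights factorize and each has mean $P$, also for complex $P$. Thus $\tilde\alpha$ is replaced by the Taylor polynomial of $\alpha$ of degree $10J$ about $\hat P^0$, evaluated at $P$. On the indicated event this is $\alpha(P)+O(\delta^J)$. ■

*Theorem 12:* Let $P^1,\dots,P^m\in\Theta$, and let $V^*\in\mathbb R^K$ satisfy $|V^*-V|\le\delta$. There is an $A$-policy $\mu$ such that, for every initial distribution,
$$|D(\mu,P)-V^*|\le|\chi(P)|\qquad(P\in S_0).$$

*Proof:* It suffices to treat one initial state $x_0$. Define a *correcting policy* as follows.

1. Draw a tour $n$ with probability proportional to $|n|^{-q-1}$.
2. Draw a time $\tau$ with law $(1-z)z^t$, $t\ge0$, where $z=|n|/(|n|+1)$. Use $\mu_n$ for $\tau$ steps.
3. If $\tau=|n|$ and the observed count vector is $n$, switch forever to $i\in\mathcal I$ with probability $1/|\mathcal I|+b_{n,i}$. Otherwise switch to a uniformly chosen $i$.

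The numbers $b_{n,i}$, with $\sum_ib_{n,i}=0$, are chosen below. Let $p_n$ be the probability of drawing $n$ and then $\tau=|n|$. We have $p_n\ge|n|^{-q-2}/\kappa$. A walk with count vector $n$ ends where it began. So the constraint value of the correcting policy is
$$D^0(P)+\sum_iD_i(x_0)\sum_np_n\beta^{|n|}W_nb_{n,i}P^n,\tag{18}$$
where $D^0$ is the value when all $b_{n,i}$ vanish.

The function $D^0$ is the average over $n$ of the $x_0$ entry of
$$(I-z\beta P_{\mu_n})^{-1}\Big(\delta z\,d_{\mu_n}+\frac{1-z}{|\mathcal I|}\sum_iD_i\Big),$$
where $d_{\mu_n}$ is the one-step cost under $\mu_n$. Both $\delta$ and $1-z$ are at most $1-z\beta$. By (16), $D^0$ is therefore holomorphic and uniformly bounded on $\mathcal N$.

Let $\mu$ use the correcting policy with probability $\delta$. With probability $\beta$, let it use the policy of Lemma 11 for $V'=(V^*-\delta D^0)/\beta$. When all $b_{n,i}$ vanish, the error $e=D-V^*$ extends holomorphically to $\mathcal N_\delta$ and is $O(\delta^J)$ there.

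By (15), and a right inverse as in Lemma 11, there are holomorphic functions $h_i=O(\delta^{J-1})$ on $\mathcal N_\delta$, real on $S$, with
$$\sum_ih_i=0,\qquad\delta\sum_ih_iD_i(x_0)=-e.$$
Apply Lemma 9, after rescaling, to all but one of the $h_i$. Take real parts of the Taylor coefficients to obtain series $H^i$. Define the last series so that $\sum_iH^i=0$, and put
$$b_{n,i}=\frac{H^i_n}{p_n\beta^{|n|}W_n}.$$

By (13),
$$|b_{n,i}|\le O(\delta^{J-1})\,\delta^{-\kappa}\sup_{t\ge0}\,(t+1)^\kappa e^{-\varepsilon\delta t/2}=O(\delta^{J-\kappa}).$$
The exponent $\kappa$ comes from Lemmas 9 and 10, and does not depend on $J$. For $J$ large enough and $\delta$ small, the probabilities in step 3 are therefore nonnegative.

Finally, (18) and Lemma 9 give, on $S_0$,
$$|D(\mu,P)-V^*|=\Big|\delta\sum_i\big(H^i(P)-h_i(P)\big)D_i(x_0)\Big|\le O(\delta^{J-\kappa})\,|\chi(P)|\le|\chi(P)|.$$
■

*Proof of Theorem 5:* The distances are positive because $G$ is open, and finite by Lemma 4 and (3). Take $V^*=V$ in Theorem 12, and apply Lemma 3(i).

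By (7), $\chi$ vanishes at $P^1,\dots,P^m$. The policy is therefore exactly optimal at these arbitrary points of Θ, so $M_\beta(\Theta)\ge m$. On Θ we have $|\chi|\le e^{-m}$, so $R_\beta(\Theta)\le\kappa e^{-m}$.

For (ii), apply Theorem 12 to the set $\{P^0\}$, and Lemma 3 to a compact neighborhood of $P^0$. For fixed $\beta$ we then have $\chi(P)=O(|P-P^0|^m)$, so $N_\beta(P^0)\ge m$.

In each case
$$\sqrt\delta\,\log m\longrightarrow\frac{\pi r}{\sqrt8\,(1+\kappa_0\varepsilon)(1+3\varepsilon)}.$$
Let $\varepsilon\to0$, and then let $r$ increase to the distance. Lemma 6 gives the matching bounds. ■

### D. Inequality constraints

Consider now

COPi: minimize $C(\mu,P)$ subject to $D_k(\mu,P)\le V_k$ for $1\le k\le K$.

In the loss, replace $|D_k-V_k|$ by $(D_k-V_k)^+$. Apply Definition 2 to the linear program with inequalities. A vertex with $|X|+K$ positive occupation variables has no positive slack, so regularity now includes the requirement that all constraints bind.

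*Theorem 13:* With these definitions, Theorem 5 holds for COPi. The limit for $R_\beta$ is unchanged if policies are required to satisfy the constraints exactly under every kernel in Θ.

*Proof:* Only Lemma 3 needs to be checked. The multipliers $\lambda_k$ in (2) are now the reduced costs of the slack variables, so $\lambda_k\ge1/\kappa$. Write $\ell=\ell(\mu,P)$. Identity (2) gives part (i) as before, and it also gives
$$\sum_{a\notin A}\bar c(a)f(\mu,P;a)+\sum_k\lambda_k(V_k-D_k+\ell)\le\kappa\ell.$$
Every term on the left is nonnegative. Thus both the mass outside $A$ and $|D-V|$ are $O(\ell)$, and part (ii) follows as before.

For exact feasibility, take $V^*=V-e^{-m}(1,\dots,1)$ in Theorem 12. Then $D\le V$ throughout Θ, and the loss is at most $\kappa e^{-m}$. ■

## V. Conclusions

For nondegenerate problems and almost every constraint level, the regions of constant optimal support admit policies that need no adjustment across exponentially many models. As $\beta\to1$, the exact exponent is $\pi/\sqrt{8(1-\beta)}$ times the Fisher distance to the kernels under which that support cannot attain the constraint levels. These limiting kernels lie outside the uncertainty set. They matter because the discounted performance of every policy is analytic in the kernel.

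The results concern expected costs and are asymptotic in $\beta$ for a fixed problem. The policies use unbounded memory, and we give no efficient procedure for computing them. Degenerate problems, and the corresponding limits for policies with bounded memory, are not covered.
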